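# A SHORT PROOF OF KUSHNER'S EXCURSION BOUND FOR THE KIEFER–WOLFOWITZ PROCESS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** This note contains an elementary proof of a theorem of Kushner [7] on how far a Kiefer–Wolfowitz process can stray from its target.

Suppose that at each real $x$ one can make an observation $y(x)$, whose mean $M(x)$ is a continuous function with its maximum at $\theta$. The procedure of Kiefer and Wolfowitz [6] seeks $\theta$ by the iteration

$$x_{n+1}=x_n+a_n[y(x_n+c_n)-y(x_n-c_n)]/c_n. \tag{1}$$

Kushner's hypotheses are listed in Section 3. They say that the difference quotients of $M$ lie between two lines of negative slope through $\theta$, that the errors are conditionally centered with bounded conditional moments, and that $a_n$ and $c_n$ are multiples of suitable powers of $n$, with $a_1=A$ not too large. Under these hypotheses he showed that $x_n\to\theta$ w.p.1 and that, for even $r\ge2$ and $\lambda>0$,

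$$P\Big[\max_{N\le n\le m}|x_n-\theta|>\lambda\Big]<[E(x_N-\theta)^r+\delta_{Nr}]/\lambda^r, \tag{2}$$

with a finite $\delta_{Nr}$ which vanishes in the limit $A\to0$.

The proof in [7] turns $(x_n-\theta)^r$ into a supermartingale by adding the conditional expectation of an infinite series in the lower powers of the future iterates. Convergence of that series rests on Derman's asymptotic moment estimates [3], which rest in turn on Chung's lemma [2].

The series appears because the contraction in (1) is discarded when the $r$th power is expanded. We keep the contraction and use it to absorb all the lower powers at once. What remains is a nonrandom summable sequence, and both parts of the theorem follow from the resulting one-step inequality. No preliminary moment estimate, induction on $r$, or theorem on martingales is needed. Moreover, the $\delta_{Nr}$ obtained is explicit, is a constant multiple of $A^{1+r/2}$, and does not depend on the starting point.

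The devices themselves are familiar. Absorbing lower powers into a negative drift is standard in moment estimates for Euler and Langevin schemes (see, e.g., [8], [1]). The stopping argument is the usual one for maximal inequalities [4], and the idea of deducing convergence from (2) is Kushner's. The contribution here is the short route to his theorem. Other routes are compared with it in Section 5.

**2. A lemma.** The following is a weighted inequality of Young's type.

LEMMA. *Let $r\ge2$ be even, let $0<t\le1$, and put $L_r=2^{r^2/2}$. For all real $z$ and $w$,*

$$(z+w)^r\le(1+t)z^r+rz^{r-1}w+L_r\,t^{1-r/2}w^r. \tag{3}$$

REMARK. We shall take $z$ to be the contracted iterate and $w$ the noise. The contraction will offset the factor $1+t$, and the middle term will have mean zero.

PROOF. Put $h=(t/2^r)^{1/2}<1$. For $2\le i\le r$, the quantity $|z^{r-i}w^i|$ is at most $h^2z^r$ if $|w|\le h|z|$, and at most $h^{2-r}w^r$ otherwise. The binomial coefficients add up to $2^r$, so

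$$(z+w)^r-z^r-rz^{r-1}w\le2^r(h^2z^r+h^{2-r}w^r)=tz^r+L_r\,t^{1-r/2}w^r.$$

Q.E.D.

**3. Assumptions and terminology.** Place the origin at $\theta$. The iteration (1) runs over $n\ge1$. The initial value $x_1$ is arbitrary, and may in particular come from a preliminary step taken from a given $x_0$. Let $B_n$ be the $\sigma$-field generated by the iterates up to $x_n$, and let $E^{B_n}$ denote conditional expectation given $B_n$. Set

$$M_c(x)=[M(x+c)-M(x-c)]/c,$$

$$\xi_n=[y(x_n+c_n)-M(x_n+c_n)]-[y(x_n-c_n)-M(x_n-c_n)].$$

We assume that there are positive constants $K_0,K,C_0,A,C$, and $\mu_r$ for each even $r\ge2$, such that

$$-Kx^2\le xM_c(x)\le-K_0x^2\qquad\text{for all }x\text{ and }0<c<C_0, \tag{4}$$

$$E^{B_n}\xi_n=0,\qquad E^{B_n}\xi_n^r\le\mu_r\qquad\text{w.p.1}, \tag{5}$$

$$a_n=A/n^{1-\epsilon},\qquad c_n=C/n^{1/2-\eta}<C_0,\qquad 0<\epsilon<\eta,\quad \epsilon+\eta<\tfrac12, \tag{6}$$

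$$KA\le1. \tag{7}$$

These are conditions (9)–(13) of [7]. The moment condition there bounds the $r$th absolute moment of an observation error by $M_r/2$. Applied, as in [7], to the two observations which make up $\xi_n$, it gives the bound in (5) with $\mu_r=2^{r-1}M_r$. When $A$ varies, the other constants are held fixed.

**4. Main result.**

THEOREM (Kushner [7], with an explicit constant). *Let $M$ be continuous, let $\theta=0$, and let (4)–(7) hold. For even $r\ge2$ put*

$$d_n=L_r\mu_rK_0^{1-r/2}C^{-r}A^{1+r/2}\,n^{-[1-\epsilon+r(\eta-\epsilon/2)]},\qquad \delta_{Nr}=\sum_{n\ge N}d_n. \tag{8}$$

*Then $\delta_{Nr}$ is finite and tends to zero as $A\to0$ or as $N\to\infty$. For all integers $1\le N\le m$ and all $\lambda>0$,*

$$P\Big[\max_{N\le n\le m}|x_n|>\lambda\Big]<(Ex_N^r+\delta_{Nr})/\lambda^r. \tag{9}$$

*Furthermore, $x_n\to0$ w.p.1.*

PROOF. The bracketed exponent in (8) is at least $1+2(\eta-\epsilon)>1$, which gives the assertions about $\delta_{Nr}$.

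Write (1) as $x_{n+1}=z_n+w_n$, where

$$z_n=x_n+a_nM_{c_n}(x_n),\qquad w_n=a_n\xi_n/c_n,$$

and let $t_n=K_0a_n$. Since $0<t_n\le Ka_n\le1$, condition (4) gives $|z_n|\le(1-t_n)|x_n|$. (At $x_n=0$ use $M_c(0)=0$, which follows from (4) by continuity.) Hence

$$(1+t_n)z_n^r\le(1+t_n)(1-t_n)^2x_n^r\le(1-t_n)x_n^r.$$

In proving (9) we may suppose that $Ex_N^r<\infty$. Then $Ex_n^r<\infty$ for all $n\ge N$, because $|x_{n+1}|\le|x_n|+|w_n|$. Apply (3) to $z_n,w_n,t_n$ and condition on $B_n$. By (5), the middle term vanishes and the last is at most $L_rt_n^{1-r/2}(a_n/c_n)^r\mu_r$, which equals $d_n$. Thus, for $n\ge N$,

$$E^{B_n}x_{n+1}^r\le(1-t_n)x_n^r+d_n. \tag{10}$$

Let $\tau$ be the first $n\in[N,m]$ with $|x_n|>\lambda$, and let $\tau=m$ if there is none. Since $\{\tau>n\}\in B_n$, (10) gives

$$\begin{aligned}
\lambda^rP\Big[\max_{N\le n\le m}|x_n|>\lambda\Big]\le Ex_\tau^r
&=Ex_N^r+\sum_{n=N}^{m-1}E\big[1_{\{\tau>n\}}(x_{n+1}^r-x_n^r)\big]\\
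&\le Ex_N^r+\sum_{n=N}^{m-1}d_n<Ex_N^r+\delta_{Nr}.
\end{aligned}$$

This is (9).

For the convergence we may take $x_1$ bounded, since conditioning on $\{|x_1|\le k\}\in B_1$ preserves the hypotheses. Take expectations in (10) with $r=2$ and sum, to get

$$\sum_{n\ge1}t_nEx_n^2\le Ex_1^2+\delta_{1,2}<\infty.$$

As $\sum t_n=\infty$, it follows that $\liminf_N Ex_N^2=0$. Letting $m\to\infty$ in (9), we conclude that for every $\lambda>0$,

$$P\Big[\limsup_n|x_n|>\lambda\Big]\le\liminf_N\,(Ex_N^2+\delta_{N2})/\lambda^2=0.$$

Q.E.D.

**5. Remarks.** Under the hypotheses of the theorem, let $x_N$ be nonrandom and let $\alpha,\beta>0$. Then (9) gives

$$P\Big[\sup_{n\ge N}|x_n|>(1+\alpha)|x_N|+\beta\Big]\le(1+\alpha)^{-r}+\delta_{Nr}/\beta^r.$$

This is the application for which (2) was intended in [7]. The right side can be made as small as desired by choosing first $r$ and then $A$, and the choice requires no knowledge of $x_N$. By contrast, the constant in [7] contains a term proportional to $(a_N/c_N)^2Ex_N^{r-2}$, and so depends on the starting point when $r\ge4$. We have not tried to make $L_r$ small.

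We know of no later proof devoted to Kushner's theorem, but later methods suggest three ways of avoiding [3].

(i) One can estimate the moments by induction on $r$, as is done for stochastic gradient methods in [5], and then follow [7].

(ii) One can bound the remainder in the binomial expansion by a multiple of $(a_n/c_n)^2(1+x_n^r)$. This gives an almost supermartingale in the sense of Robbins and Siegmund [12], whose growth must then be removed by an infinite product.

(iii) One can apply to the stopped process the inequality $\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2$, valid when $E[Y\mid X]=0$ (Pinelis [10], Rio [11]), and then raise the result to the power $r/2$.

Each of these needs a further device to control the growth of the moments, and for $r\ge4$ each leads directly to a $\delta_{Nr}$ involving the initial moments. In (10) there is no growth to control, and the same inequality also supplies the convergence. For sharper time-uniform bounds when the noise is bounded or sub-Gaussian, see [9].
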